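\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PD}{\mathcal{P}}

\title{A short proof of the nonlinear dwell-time theorem\\ for impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Dashkovskiy and Mironchenko derives input-to-state stability (ISS) of an impulsive system from an ISS-Lyapunov function with a positive definite decay rate and a nonlinear fixed dwell-time condition. We give a short proof, in which the product of two elementary inequalities yields an explicit ISS estimate, uniform over the admissible impulse time sequences.

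We assume that the jump map is bounded on bounded sets and continuous at the origin. The original statement omits this assumption, but its proof relies on it, and we show that it is necessary for the conclusion.
\end{abstract}

\section{Introduction}

Impulsive systems describe processes whose continuous evolution is interrupted by jumps at prescribed times \cite{SaP95}. Their robustness to external inputs is usually expressed through input-to-state stability (ISS), a notion due to Sontag \cite{Son89}. When the flow is stabilizing and the jumps are not, ISS depends on how much time the flow is given between jumps.

For exponential ISS-Lyapunov functions this dependence was studied in \cite{HLT08}. Dashkovskiy and Mironchenko \cite[Theorem 1]{DM12}, see also \cite{DM13}, allowed a Lyapunov function $V$ with an arbitrary positive definite decay rate $\varphi$, under a fixed dwell-time (FDT) condition from \cite{SaP95}. The condition says that $F(V)$, where $F(r)=\int_1^r dq/\varphi(q)$, loses more between two jumps than it gains at a jump. The difficulty is to convert this into a $\KL$-bound on $V$. The range of $F$ may be bounded below, above, or both, so one cannot simply apply $F^{-1}$.

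In \cite{DM12,DM13} the bound is defined recursively at the impulse times and interpolated between them. It is then shown by contradiction to tend to zero, and finally majorized by a $\KL$-function. Mancilla-Aguilar and Haimovich \cite{MH20} obtained uniform ISS from a general comparison theorem and an analysis of a scalar impulsive inclusion; this was extended to average dwell times in \cite{MHF20}. Bachmann and Ahmed \cite[Theorems 1 and 4]{BA22} construct a time-varying Lyapunov function as the maximum of two auxiliary functions. They then use a Lyapunov theorem whose proof distinguishes whether $F(0+)$ is finite. The direct argument of \cite[Theorem 9]{ABT24}, given there for switched systems, is the closest to ours. It sums the increments of $F(V)$, makes the same case distinction, and controls an initial time interval by a separate lemma on trajectories.

In this paper $F$ is never inverted. Let $E=e^F$ and let $y$ be the value of $V$ along a trajectory. While $y$ dominates the input, counting the jumps gives
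\[
E(y(t))\le e^{\theta-\lambda(t-s)}E(y(s))
\qquad\text{and}\qquad
y(t)\le\rho(y(s))
\]
with $\theta,\lambda>0$ and $\rho\in\Kinf$. We multiply these inequalities. Since $r\mapsto rE(r)$ is of class $\Kinf$ \emph{for every positive definite $\varphi$}, the product already is a $\KL$-estimate. No recursion, limiting argument, auxiliary Lyapunov function or case distinction on $F$ is needed.

To our knowledge this step is new in the present problem, while the other ingredients are known. The function $F$ and the summation of its increments appear in \cite{DM12,ABT24}. Exponential rescaling of Lyapunov functions goes back at least to \cite{PW96}. Merging a uniform bound and a decay bound into a product is a familiar device in abstract constructions of $\KL$-functions, cf.\ \cite{LSW96}. Our treatment of inputs is a shortened form of the last-exit argument in \cite[Theorem 3.1]{MH20}. Uniformity of the estimate is also known \cite{MH20}, so the contribution is the proof.

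As printed, the theorem in \cite{DM12} lacks a hypothesis on jumps from states that are small compared with the input. Such a hypothesis is imposed in \cite{MH20}, and the omission is pointed out in \cite[Remark 1]{BA22}. We assume that the jump map is bounded on bounded sets and continuous at the origin, and we show that the conclusion of the theorem implies this property. Our proof therefore covers every system for which the printed statement is true.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the proof, followed by an example, the exponential case and the necessity of the assumption on the jump map. Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

Let $T=\{t_1<t_2<\dots\}\subset[t_0,\infty)$ be an unbounded sequence of impulse times. We study the system
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(x(t),u(t)), & t\notin T,\\
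x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{cases}
\qquad t>t_0,\qquad x(t_0)=x_0,
\end{equation}
where $f,g:\R^n\times\R^m\to\R^n$ satisfy $f(0,0)=g(0,0)=0$, and the superscript ``$-$'' denotes the left limit. Inputs are bounded, right-continuous and have left limits, and $\|u\|_\infty=\sup_t|u(t)|$. Solutions are right-continuous, and absolutely continuous between impulses.

As in \cite{DM12}, $f$ is locally Lipschitz in its first argument and the differential equation is understood to be well posed: solutions exist, are unique, and can be continued as long as they stay bounded. The estimates below hold on the whole interval of existence, so they also show that solutions are global.

We refer to the following property of the jump map:
\begin{equation}\label{G}
g\text{ is bounded on bounded sets and continuous at }(0,0). \tag{G}
\end{equation}
Every continuous $g$ has it.

A continuous function $\gamma:\R_+\to\R_+$ is of class $\PD$ if it vanishes exactly at $0$. It is of class $\K$ if it is also strictly increasing, and of class $\Kinf$ if moreover it is unbounded. The class $\LL$ consists of the continuous functions on $\R_+$ that decrease strictly to $0$. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\K$ for $t\ge0$ and $\beta(r,\cdot)\in\LL$ for $r>0$.

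\begin{definition}
System \eqref{sys} with a given sequence $T$ is \emph{ISS} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that all solutions satisfy
\begin{equation}\label{iss}
|x(t)|\le\max\{\beta(|x_0|,t-t_0),\,\gamma(\|u\|_\infty)\},\qquad t\ge t_0.
\end{equation}
It is \emph{uniformly ISS} over a class of sequences if one pair $\beta,\gamma$ serves the whole class.
\end{definition}

For $\theta>0$ let $S_\theta$ be the class of sequences with $t_{i+1}-t_i\ge\theta$ for all $i\ge1$. Let $N(t,s)$ be the number of impulse times in $(s,t]$. For $T\in S_\theta$ and $s\le t$ we have
\begin{equation}\label{count}
\theta N(t,s)\le t-s+\theta,
\qquad\text{and}\qquad
\theta N(t,s)\le t-s\quad\text{if }s\in T.
\end{equation}

\section{ISS under the fixed dwell-time condition}\label{sec:main}

\begin{definition}
A continuous function $V:\R^n\to\R_+$, of class $C^1$ outside the origin, is an \emph{ISS-Lyapunov function} for \eqref{sys} if there are $\psi_1,\psi_2,\chi\in\Kinf$, $\alpha\in\PD$ and a continuous $\varphi:\R_+\to\R$ with $\varphi(0)=0$ such that, for all $x\in\R^n$ and $v\in\R^m$,
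\begin{gather}
\psi_1(|x|)\le V(x)\le\psi_2(|x|),\label{sandwich}\\
V(x)\ge\chi(|v|)\ \Longrightarrow\
\begin{cases}
\nabla V(x)\cdot f(x,v)\le-\varphi(V(x)) & \text{if }x\ne0,\\
V(g(x,v))\le\alpha(V(x)).
\end{cases}\label{lyap}
\end{gather}
It is \emph{exponential}, with coefficients $c,d\in\R$, if $\varphi(r)=cr$ and $\alpha(r)=e^{-d}r$.
\end{definition}

Under \eqref{G} we can fix a function $\rho\in\Kinf$ such that
\begin{equation}\label{rho}
\rho(r)\ge r,\qquad V(g(x,v))\le\rho\bigl(\max\{V(x),\chi(|v|)\}\bigr)
\qquad\text{for all }r,x,v.
\end{equation}
Indeed, $\omega(r)=\sup\{V(g(x,v)):V(x)\le r,\ \chi(|v|)\le r\}$ is finite, nondecreasing and tends to $0$ as $r\to0$. Hence $\rho(r)=r+\frac1r\int_r^{2r}\omega(q)\,dq$, with $\rho(0)=0$, will do.

The following observation disposes of the input.

\begin{lemma}\label{lem}
Let \eqref{G} hold and let $V$ be an ISS-Lyapunov function. For a solution of \eqref{sys} put $y=V(x(\cdot))$ and $b=\chi(\|u\|_\infty)$. Then for each $t\ge t_0$ there is $s\in[t_0,t]$ such that
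\begin{enumerate}
\item[(a)] on $(s,t]$ we have $y>0$, $\dot y\le-\varphi(y)$ almost everywhere, and $y\le\min\{\alpha(y^-),\rho(y^-)\}$ at the impulse times;
\item[(b)] $s=t_0$ or $y(s)\le\rho(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the supremum of $\{t_0\}\cup\{\tau\in[t_0,t]:y(\tau)\le b\}$. On $(s,t]$ we have $y>b$ and hence $y^-\ge b$, so (a) follows from \eqref{lyap} and \eqref{rho}. Claim (b) is clear unless $s>t_0$ and $y(s)>b$. In that case $y^-(s)\le b$ by the choice of $s$. Thus $s$ is an impulse time, and \eqref{rho} gives $y(s)\le\rho(b)$.
\end{proof}

We now prove the theorem of Dashkovskiy and Mironchenko in its uniform form.

\begin{theorem}\label{thm:main}
Let \eqref{G} hold and let $V$ be an ISS-Lyapunov function for \eqref{sys} with $\varphi\in\PD$. Suppose that for some $\theta,\delta>0$
\begin{equation}\label{fdt}
\int_a^{\alpha(a)}\frac{dq}{\varphi(q)}\le\theta-\delta\qquad\text{for all }a>0.
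\end{equation}
Then \eqref{sys} is uniformly ISS over $S_\theta$. In particular, it is ISS for every $T\in S_\theta$.
\end{theorem}

\begin{proof}
Put $\lambda=\min\{1,\delta/\theta\}$ and
\[
E(r)=\exp\int_1^r\frac{dq}{\varphi(q)}\quad(r>0),\qquad E(0)=\lim_{r\downarrow0}E(r),\qquad \kappa(r)=rE(r).
\]
The function $E$ is nonnegative, continuous and strictly increasing on $\R_+$. Hence $\kappa$ and the product $\rho E$ belong to $\Kinf$, and
\[
B(r,\tau)=\kappa^{-1}\bigl(e^{\theta-\lambda\tau}\rho(r)E(r)\bigr)
\]
belongs to $\KL$.

Fix $T\in S_\theta$, a solution and a time $t$, and take $y,b,s$ from Lemma~\ref{lem}. Since $E'=E/\varphi$ on $(0,\infty)$, part (a) gives $\frac{d}{d\tau}E(y)\le-E(y)$ almost everywhere on $(s,t]$. By (a) and \eqref{fdt}, each impulse in $(s,t]$ multiplies $E(y)$ by at most $e^{\theta-\delta}\le e^{(1-\lambda)\theta}$. As $E(y)$ is right-continuous at $s$, it follows that
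\begin{equation}\label{basic}
E(y(t))\le e^{(1-\lambda)\theta N(t,\sigma)-(t-\sigma)}E(y(\sigma)),\qquad s\le\sigma\le t.
\end{equation}
We use this twice. For $\sigma=s$, the first inequality in \eqref{count} yields
\begin{equation}\label{decay}
E(y(t))\le e^{\theta-\lambda(t-s)}E(y(s)).
\end{equation}
For $\sigma$ equal to the first impulse time in $(s,t]$, the second inequality in \eqref{count} makes the exponent in \eqref{basic} nonpositive. Thus $y(t)\le y(\sigma)\le\rho(y^-(\sigma))$, and since $y$ decreases on $[s,\sigma)$,
\begin{equation}\label{bound}
y(t)\le\rho(y(s)).
\end{equation}
This also holds if $(s,t]$ contains no impulse time, because then $y(t)\le y(s)$.

Multiplying \eqref{decay} by \eqref{bound} and applying $\kappa^{-1}$, we get $y(t)\le B(y(s),t-s)$. If $s=t_0$, this reads $y(t)\le B(V(x_0),t-t_0)$. Otherwise (b) and \eqref{bound} give $y(t)\le\rho(\rho(b))$. By \eqref{sandwich}, the estimate \eqref{iss} holds with
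\[
\beta(r,\tau)=\psi_1^{-1}\bigl(B(\psi_2(r),\tau)\bigr),\qquad
\gamma=\psi_1^{-1}\circ\rho\circ\rho\circ\chi .
\]
Neither function depends on $T$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, the same product gives the average dwell-time version, which is known from \cite[Theorem 4.1]{MHF20}. Fix $N_0\ge1$ and replace $S_\theta$ by the class of sequences with $\theta N(t,s)\le t-s+\theta N_0$ for all $t\ge s\ge t_0$. Then \eqref{decay} holds with $e^{\theta N_0}$ in place of $e^\theta$. Moreover, for $\sigma=s$ the exponent in \eqref{basic} is at most $\theta(N_0-\lambda N(t,s))$. So $y(t)\le y(s)$ if $N(t,s)\ge M:=\lceil N_0/\lambda\rceil$. If there are fewer than $M$ jumps, (a) gives $y(t)\le\rho^{\circ M}(y(s))$, where $\rho^{\circ M}$ is the $M$-th iterate. Hence \eqref{bound} holds with $\rho^{\circ M}$ in place of $\rho$, and the proof ends as before.
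\end{remark}

\begin{remark}
With \eqref{G}, the proof also applies in the Banach space setting of \cite[Theorem 1]{DM13}, where $V$ is only continuous. There the flow inequality in (a) holds at every point between impulses for the upper right Dini derivative. A continuous function whose Dini derivative is everywhere nonpositive is nonincreasing. Applying this to $e^\tau E(y(\tau))$ between impulses gives \eqref{basic}, and the rest is unchanged.
\end{remark}

\subsection{Example}

The scalar example of \cite{DM12} shows why both factors are needed. Let
\[
f(x,v)=-x^3+v,\qquad g(x,v)=x+x^3+v,\qquad V(x)=|x|.
\]
For $\mu\in(0,1)$, conditions \eqref{lyap} and \eqref{rho} hold with
\[
\chi(r)=(r/\mu)^{1/3},\qquad \varphi(r)=(1-\mu)r^3,\qquad \alpha(r)=\rho(r)=r+(1+\mu)r^3.
\]
As $\varphi$ is increasing, the integral in \eqref{fdt} is at most $(\alpha(a)-a)/\varphi(a)=(1+\mu)/(1-\mu)$. Choosing $\mu$ small, we obtain uniform ISS over $S_\theta$ for each $\theta>1$. Here
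\[
E(r)=\exp\frac{1-r^{-2}}{2(1-\mu)}
\]
is bounded. When $y(s)$ is large and $t-s$ is small, the right-hand side of \eqref{decay} exceeds $\sup E$, so \eqref{decay} alone gives no bound on $y(t)$. On the other hand, \eqref{bound} alone gives no decay.

The opposite degeneracy, $E(0)>0$, occurs for rates such as $\varphi(r)=\sqrt r$, where the flow without input reaches the origin in finite time. The factor $r$ in $\kappa$ removes both degeneracies at once.

\subsection{Exponential ISS-Lyapunov functions}

The second theorem of \cite{DM12}, on the generalized average dwell-time condition, follows directly from Lemma~\ref{lem}.

\begin{theorem}\label{thm:exp}
Let \eqref{G} hold and let $V$ be an exponential ISS-Lyapunov function with coefficients $c,d\in\R$. Let $h:\R_+\to(0,\infty)$ satisfy $h\le\ell$ for some $\ell\in\LL$. Then \eqref{sys} is uniformly ISS over the class of sequences with
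\[
-dN(t,s)-c(t-s)\le\ln h(t-s)\qquad\text{for all }t\ge s\ge t_0.
\]
\end{theorem}

\begin{proof}
With $y$ and $s$ from Lemma~\ref{lem}, part (a) gives
\[
y(t)\le e^{-dN(t,s)-c(t-s)}y(s)\le\ell(t-s)\,y(s).
\]
By (b) and \eqref{sandwich}, the estimate \eqref{iss} holds with $\beta(r,\tau)=\psi_1^{-1}(\ell(\tau)\psi_2(r))$ and $\gamma(r)=\psi_1^{-1}(\ell(0)\rho(\chi(r)))$.
\end{proof}

\subsection{Necessity of the assumption on the jump map}

This subsection is not used in the proofs above. It shows that \eqref{G} costs no generality in Theorem~\ref{thm:main}.

The proof in \cite{DM12} asserts that a jump from the set $\{V\le\chi(\|u\|_\infty)\}$ lands in a sublevel set of $V$ whose level depends only on $\|u\|_\infty$ and tends to zero with it. Such a bound on $g$ implies \eqref{G}, but it does not follow from \eqref{lyap}. For example, take $n=m=1$ and
\[
f(x,v)=-x,\qquad g(x,v)=\begin{cases}1,&|x|<|v|,\\0,&|x|\ge|v|.\end{cases}
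\]
The function $V(x)=x^2$ satisfies \eqref{lyap} with $\chi(r)=r^2$, $\varphi(r)=2r$ and $\alpha(r)=r/e$, and \eqref{fdt} holds for any $\theta=\delta>0$. Yet for $x_0=0$ and $u\equiv\varepsilon>0$ the first jump takes the state to $1$, however small $\varepsilon$ is. So the system is not ISS, and both theorems are false without \eqref{G}. In fact, the conclusion of Theorem~\ref{thm:main}, even without uniformity, fails whenever \eqref{G} does.

\begin{proposition}
Let $\theta>0$. If \eqref{sys} is ISS for every $T\in S_\theta$, then \eqref{G} holds.
\end{proposition}

\begin{proof}
Fix $R>0$ and choose $L$ such that $|f(x,0)|\le L|x|$ for $|x|\le5R$. Take $T\in S_\theta$ with $t_1>t_0$ and $e^{L(t_1-t_0)}\le2$, and let $\beta,\gamma$ be as in \eqref{iss} for this $T$.

Let $\xi\in\R^n$ and $v\in\R^m$ satisfy $r:=\max\{|\xi|,|v|\}\in(0,R]$. Solve $\dot x=f(x,v)$ backwards from the value $\xi$ at time $t_1$, down to a time $t'\in(t_0,t_1)$ so close to $t_1$ that $|x(t')|\le2r$. From there solve $\dot x=f(x,0)$ backwards. By Gronwall's inequality this solution extends to $t_0$, and $|x(t_0)|\le4r$.

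We have found a solution of \eqref{sys} with $x^-(t_1)=\xi$, for the input that equals $0$ before $t'$ and $v$ from $t'$ on. At time $t_1$ the estimate \eqref{iss} gives
\[
|g(\xi,v)|\le\max\{\beta(4r,0),\gamma(r)\}.
\]
Thus $g$ is bounded for $|\xi|,|v|\le R$ and tends to $0$ at the origin. Since $R$ was arbitrary, \eqref{G} follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the necessary assumption \eqref{G}, the nonlinear FDT theorem reduces to the counting estimate \eqref{basic}. Applied from the last time at which the input dominates, this estimate gives decay of $E(V)$. Applied from the next impulse time, it bounds $V$. The product of the two inequalities is an explicit $\KL$-estimate, uniform over $S_\theta$.

It would be interesting to know whether a similar product simplifies the dwell-time theorems for switched systems, where the function $E$ depends on the active mode.

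\end{document}
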